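# Mean-field interactions, the universal Hamiltonian, and exact level statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal Hamiltonian of Kurland, Aleiner and Altshuler, without its pairing term, is derived eigenvalue by eigenvalue for fermions whose one-body Hamiltonian is an $N\times N$ matrix with Haar distributed eigenvectors and bounded level density. The interaction is spin-rotation invariant and of mean-field type, with summable channel amplitudes. Repulsive channels may have any fixed strength. Finitely many attractive channels are allowed, provided the Fermi sea is the unique nondegenerate minimum of their mean-field energy. Up to a common shift and a chemical potential, each many-body level of fixed index, excess charge and spin is found with an error $o(1/N)$, below the level spacing. The screened charging energy is obtained in closed form. For the Gaussian ensembles, the spin-polarised addition spectrum, with charging and exchange energies subtracted, converges to the Wigner-Dyson point process. At half filling this holds for spin-independent attraction of any strength below the Pomeranchuk threshold.

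---

Replicas owe their place in the theory of disordered electrons to their ability to accommodate interactions [1]. Having extracted exact Wigner-Dyson correlations from fermionic replicas by means of Painlevé transcendents, Kanzieper [2] asked how far such nonperturbative results reach into zero-dimensional random Hamiltonians with interactions. The standard example is the universal Hamiltonian [3,4], which in the absence of pairing is

$$H_U=\hat h+\frac{E_c\,q^2-J\,\mathbf S^2}{N}.\tag1$$

Here $\hat h$ is the second quantisation of an $N\times N$ random matrix with level spacing of order $1/N$, $q$ is the excess charge, and $\mathbf S$ is the total spin. The three terms commute. The level statistics of $H_U$ therefore reduce to those of $h$, and much else can be computed exactly [5].

The difficult assertion is that (1) describes a system whose interaction does *not* commute with $\hat h$. One arrives at (1) by discarding interaction matrix elements of order $N^{-2}$. There are about $N^4$ of them. Together they move the ground state energy by some $N$ level spacings, and no spectral gap protects the low-lying levels. This paper proves that, for a large class of mean-field interactions, the differences between these levels are nevertheless given by (1).

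*The large-$N$ prescription.*—Two lines of earlier work bear on the problem.

(i) Screening in a quantum dot was treated in the random phase approximation in Refs. [4,6]. Murthy and Mathur [7] added Landau interactions to a random matrix and argued by renormalisation that (1) is stable up to a Pomeranchuk instability. Murthy, Shankar and coworkers [8] recast this as a saddle point approximation for auxiliary fields. Their model, their prediction and their use of auxiliary fields are our starting point. At inverse temperatures of order $N$, however, the saddle point contributes order $N^2$ to the logarithm of the partition function, and Gaussian fluctuations contribute order $N$. Individual levels appear only at order one, and Refs. [7,8] give no error bounds at that order.

(ii) On the mathematical side, the random phase approximation has been justified for the correlation energy of the homogeneous mean-field Fermi gas [9], and two-dimensional Fermi liquids have been constructed at weak coupling [10]. To my knowledge, no earlier theorem resolves the individual low-lying levels of the models of Refs. [7,8].

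*Exact reduction to the universal Hamiltonian.*—The one-particle space is $\mathbb C^N\otimes\mathbb C^2$, and $\hat A=\sum A_{xy}c_x^\dagger c_y$ for a matrix $A$ on it. Let

$$h=V\,{\rm diag}(\varepsilon_1,\dots,\varepsilon_N)V^\dagger\otimes1,$$

with deterministic levels and $V$ Haar distributed on ${\rm U}(N)$ or ${\rm SO}(N)$. The Fermi energy is zero. Let $P_-$ project on the negative levels, $P_+=1-P_-$, and $q=\hat1-{\rm tr}\,P_-$.

Let $A_a$, $a\ge1$, be deterministic Hermitian matrices with vanishing partial trace over $\mathbb C^N$, normalised by ${\rm tr}\,A_aA_b=2N\delta_{ab}$. They need not commute. With real couplings, set

$$H=\hat h+\frac1N\Big[\frac{u_0}2q^2-J\mathbf S^2+\sum_{a\ge1}\Big(\frac{u_a}2\hat A_a^2+f_a\,q\hat A_a\Big)\Big].\tag2$$

For example, a density interaction $(2N)^{-1}\sum v_{ij}(n_i-\nu)(n_j-\nu)$ with neutralising background $\nu={\rm tr}\,P_-/N$ has this form. To see it, expand

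$$v_{ij}=u_0+\sum_af_a[\phi_a(i)+\phi_a(j)]+\sum_au_a\phi_a(i)\phi_a(j)$$

in orthonormal functions of mean zero, and take $A_a={\rm diag}(\phi_a)\otimes1$. The Landau interactions of Refs. [7,8] correspond to Fourier harmonics $\phi_a$, multiplied by Pauli matrices in the spin channel.

All data may depend on $N$, subject to three conditions with a fixed $C_0\ge1$.

**(A)** $|\varepsilon_\alpha|\le C_0$, and $\#\{\alpha:|\varepsilon_\alpha|\le w\}\le C_0(1+Nw)$ for all $w>0$. For each fixed $k$, the $k$th levels above and below zero are $O(1/N)$.

**(B)** $\sum_{a\ge1}(|u_a|^{1/2}+|f_a|)\|A_a\|\le C_0$, and at most $C_0$ of these $u_a$ are negative. Both $\sum u_aA_a\otimes A_a$ and $\sum f_aA_a$ are invariant under spin rotations.

For the third condition, let $\mathcal E(k)$ be the sum of the negative eigenvalues of a Hermitian matrix $k$. Define the susceptibility and the mean-field energy of the attractive channels by

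$$\chi=\frac4{N^2}\sum_{\varepsilon_\alpha<0\le\varepsilon_{\alpha'}}\frac1{\varepsilon_{\alpha'}-\varepsilon_\alpha+1/N},\qquad \Phi(x)=\frac{|x|^2}2+\frac{\mathbb E\,\mathcal E(h+\sigma(x))-\mathcal E(h)}N,$$

where $\sigma(x)=\sum_{u_a<0}|u_a|^{1/2}x_aA_a$ and $x$ is real.

**(C)** $1+u_a\chi\ge1/C_0$ for all $a\ge1$, and $\liminf_N\inf_{|x|\ge r}\Phi(x)>0$ for every $r>0$.

Condition (C) holds automatically if no channel is attractive.

**Theorem.** *Assume (A)–(C), and put*

$$E_c=\frac{u_0-\Theta}2,\qquad\Theta=\sum_{a\ge1}\frac{\chi f_a^2}{1+u_a\chi}.\tag3$$

*Let $E_k(q,S)$ and $E^U_k(q,S)$ be the $k$th eigenvalues, counted with multiplicity, of $H$ and $H_U$ in the sector of charge $q$ and spin $S$. Both Hamiltonians are built from the same $h$. There are real random variables $e_N,\mu_N$ such that, for every fixed $k$, $q$ and $S$ with $2S\equiv q\pmod2$,*

$$N\big[E_k(q,S)-E_k^U(q,S)-e_N-\mu_Nq\big]\longrightarrow0\quad\text{in probability}.\tag4$$

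The proof has two ingredients.

(i) A partition function known to relative accuracy $o(1)$ at temperatures of order $1/N$ determines the low-lying levels. The terms $u_0q^2$ and $J\mathbf S^2$ are constant in each sector, so it suffices to study

$$H(t)=\hat h+\frac1N\sum_{a\ge1}\Big(\frac{u_a}2\hat A_a^2+tf_a\hat A_a\Big)$$

for fixed integer $t$, and to select $q=t$ at the end. We shall prove that

$${\rm Tr}\,z^qe^{-\beta H(t)}=(1+o(1))\,e^{-\beta[e+(e't-\Theta t^2/2)/N]}\ {\rm Tr}\,z^qe^{-\beta(\hat h+\lambda q/N)},\tag5$$

uniformly in integers $\beta\in[N,2N]$ and in $z\in[\frac12,2]$. The real numbers $e,e',\lambda$ do not depend on $t,\beta,z$, and $\lambda=O(1)$.

(ii) Large auxiliary fields can be removed from the transfer operator $e^{-H(t)}$ before it is raised to the power $\beta$. The oscillations of the fermion determinant then cause no trouble. Once the Gaussian fluctuations have been extracted, what remains is a weakly coupled lattice system in imaginary time.

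Below, $X\prec Y$ means $|X|\le(\log N)^CY$. A quantity is called *negligible* if it is $O(e^{-N^c})$ for some $c>0$.

*Eigenvector estimates.*—Let $P_I$ be the spectral projection of $h$ on an interval $I$, and let $N_I$ count the $\varepsilon_\alpha\in I$. Put

$$w_0=N^{-0.9},\qquad L=P_{[-w_0,w_0]},\qquad Q=1-L,\qquad Q_\pm=QP_\pm .$$

For $w=2w_0,4w_0,\dots$, let $Q_w$ project on $w/2<|\varepsilon|\le w$, and let $Q_{w_0}=L$. By (A), ${\rm rank}\,Q_w\le CNw$.

**Lemma 1.** *For each $\theta>0$ there is $C$ such that the following bounds hold with probability at least $1-\theta-o(1)$, for all $a,b,I$ and $w\ge w_0$:*

$$\|P_{[-w,w]}A_aP_{[-w,w]}\|\le C\sqrt w\,\|A_a\|,\tag6$$

$${\rm tr}\,A_aP_I\prec\|A_a\|,\qquad\sum_a(|u_a|^{1/2}+|f_a|)\,|{\rm tr}\,A_aQ_-|\le C,\tag7$$

$${\rm tr}\,TA_aP_IA_b-\frac{N_I}N{\rm tr}\,TB_{ab}\prec N^{-1/2}\|T\|_{\rm HS}\|A_a\|\|A_b\|.\tag8$$

*Here $B_{ab}=1\otimes N^{-1}{\rm tr}_{\mathbb C^N}(A_aA_b)$, and $T$ is any $P_{I'}$ or any matrix unit in the eigenbasis of $h$.*

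*Proof.* A function of $V$ with Hilbert-Schmidt Lipschitz constant $K$ deviates from its mean by more than $s$ with probability at most $Ce^{-cNs^2/K^2}$ [11]. There are only polynomially many choices of $a,b,P_I,T$.

For a fixed unit vector $v$, the function $\langle Vv,A_aVv\rangle$ has mean zero and $K\le C\|A_a\|$. A net of $e^{CNw}$ vectors gives (6). The function ${\rm tr}\,A_aP_I$ has mean zero and $K\le C\sqrt N\|A_a\|$. This gives (7), with Markov's inequality for the sum.

In (8), $K\le C\|T\|_{\rm HS}\|A_a\|\|A_b\|$. To find the mean, expand in Pauli matrices and apply the Weingarten formula for four entries of $V$ [12]. For traceless $N\times N$ matrices $A,B$ and a projection $P$, it gives in either group

$$\mathbb E\,{\rm tr}\,(VTV^\dagger AVPV^\dagger B)=N^{-2}\,{\rm tr}\,AB\;{\rm tr}\,T\;{\rm tr}\,P+O(\|A\|\|B\|\|T\|_1/N).$$

Since $\|T\|_1\le\sqrt N\|T\|_{\rm HS}$, (8) follows. ∎

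For $\tau>0$, write $Q_+e^{-\tau h}=\int_{w_0}^\infty\tau e^{-\tau w}P_{(w_0,w]}\,dw$, and similarly for $Q_-e^{\tau h}$. Integrating (8) yields

$${\rm tr}\,(Q_-e^{\tau h}A_aQ_+e^{-\tau h}A_b)-N\delta_{ab}\,c(\tau)\prec\|A_a\|\|A_b\|\frac{e^{-w_0\tau}}{\sqrt{1+|\tau|}},\tag9$$

where, by (A),

$$c(\tau)=\frac2{N^2}\sum_{\varepsilon_\alpha<-w_0,\ \varepsilon_{\alpha'}>w_0}e^{-\tau(\varepsilon_{\alpha'}-\varepsilon_\alpha)}\le\frac{Ce^{-3w_0\tau/2}}{1+\tau^2}.\tag{10}$$

The same integration by parts in energy gives (9) for all $\tau\ge-1$, and for the first two $\tau$-derivatives of its left side.

*Stability of the Fermi sea.*—Condition (C) has to be upgraded to a bound with an error of order one.

**Lemma 2.** *There is $\delta>0$ such that, on the event of Lemma 1 less a set of probability $o(1)$,*

$$\mathcal E(h+\sigma(x))\ge\mathcal E(h)-(1-\delta)N|x|^2/2-C\qquad\text{for all }x.\tag{11}$$

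*Proof.* Since $\|\sigma(x)\|\le C_0|x|$, the bound is trivial for large $|x|$. On any fixed annulus it follows from (C), concentration and a finite net, because $\mathcal E(h+\sigma)$ is $C\sqrt N$-Lipschitz in $V$. It remains to treat $|x|\le r$ for small $r$.

We have $\mathcal E(h+\sigma)-\mathcal E(h)={\rm tr}\,\sigma P_-+\min{\rm tr}\,(h+\sigma)D$, where $D=\gamma-P_-$ and $0\le\gamma\le1$. As in Ref. [13], $D^2\le P_+DP_+-P_-DP_-$, so ${\rm tr}\,hD\ge{\rm tr}\,|h|D^2$.

Fix a small $\delta'>0$, and combine $(1-\delta'){\rm tr}\,hD$ with the off-diagonal blocks of $\sigma$. Completing squares and using ${\rm tr}\,D^2\le2N$ bounds this part below by

$$-1-\frac1{1-\delta'}\int_0^\infty e^{-\tau/N}\,{\rm tr}\,(P_-e^{\tau h}\sigma P_+e^{-\tau h}\sigma)\,d\tau .$$

By (8), the integral equals $\frac N2(\chi\sum|u_a|x_a^2+o(1)|x|^2)$. By (C), this is at most $\frac N2(1-C_0^{-1}+o(1))|x|^2$.

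The rest is at least $\sum_\pm\mathcal E(P_\pm(\delta'|h|\pm\sigma)P_\pm)$. On the levels with $|\varepsilon|>w$, summing (6) over dyadic shells gives

$$\big\||h|^{-1/2}\sigma|h|^{-1/2}\big\|\le C|x|\,w^{-1/2}\log(C/w).$$

For $w=\max(|x|^{3/2},w_0)$ and small $r$, this is less than $\delta'$. Each of the two matrices thus has at most $CNw$ negative eigenvalues, all at least $-C|x|$. Together with ${\rm tr}\,\sigma P_-\prec|x|$, this proves (11). ∎

From now on $h$ is fixed and satisfies (6)–(8) and (11). All expectations refer to auxiliary fields.

*Auxiliary fields.*—Divide imaginary time into unit blocks, and each block into steps of length $\Delta=N^{-4}$. At each step $\tau$, take independent centred real Gaussians $\xi_a(\tau)$ of variance $\Delta$, and put

$$y_a(\tau)=\sqrt{-u_a/N}\;\xi_a(\tau)-\Delta\,tf_a/N .$$

For the $j$th block define, with later times on the left,

$$M_j=\prod_{\tau}e^{-\Delta h}e^{\sum_ay_a(\tau)A_a}=e^{-h}(1+W_j).$$

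Let $\Gamma(M)$ denote the action of $M$ on Fock space, so that $\Gamma(e^A)=e^{\hat A}$. By Taylor expansion and $\|H(t)\|\le CN$, one averaged step equals $e^{-\Delta H(t)}+O(\Delta^2N^2)$. Hence

$$\|\mathbb E\,\Gamma(M_1)-e^{-H(t)}\|\le CN^{-2}\|e^{-H(t)}\|.\tag{12}$$

On a block, or on a part of it of length $\ell$, introduce the norms

$$|\xi|=\max_{a,I}\frac{|\sum_{\tau\in I}\xi_a(\tau)|}{|I|^{1/2}},\qquad\|y\|=\sum_a\|A_a\|\max_I\frac{|\sum_{\tau\in I}y_a(\tau)|}{|I|^{1/2}},$$

where $I$ runs over time intervals made of whole steps. Then $\|y\|\le C(|\xi|N^{-1/2}+N^{-1})$ and $\mathbb P(|\xi|>s)\le N^Ce^{-s^2/2}$.

The matrix $1+W$ is the ordered exponential of the piecewise linear path with increments $\sum_ay_a(\tau)e^{\tau h}A_ae^{-\tau h}$, where $\tau$ is measured from the start of the interval. Let $W^{(d)}$ be the $d$-fold iterated integral of this path, regarded as $d$-linear in $y$.

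By summation by parts, the path has Hölder-$\frac12$ constant at most $C\|y\|$. Since $\Delta=N^{-4}$, the same holds for the exponent $\alpha=\frac12+1/\log N$. Young's inequality [14] has a constant of order $(2\alpha-1)^{-1}$, and iterating it gives the first of the bounds

$$\|W^{(d)}\|\le(C\sqrt\ell\,\|y\|\log N)^d,\qquad\|P_{[-w,w]}W^{(1)}P_{[-w,w]}\|\le C\sqrt w\,\|y\|.\tag{13}$$

The second follows from (6). Both hold as bounds on multilinear maps. They also hold, with $\sqrt\ell\log N$ omitted, for the larger norm $\|y\|_1=\sum_{a,\tau}\|A_a\||y_a(\tau)|$ in place of $\|y\|$, by the triangle inequality.

**Lemma 3.** *For some fixed $p>1$, $\ \mathbb E\|\Gamma(M_1)\|^p\le\exp[-p\,\mathcal E(h)+(\log N)^C]$.*

*Proof.* Cut the block into pieces of length $\ell\asymp(\log N)^{-3}$. On one piece, let $M$ be the ordered product and $\varrho=\|y\|$. Let $\zeta$ be the standard Gaussian vector with entries $\ell^{-1/2}\sum_\tau\xi_a(\tau)$, $u_a<0$. We claim that

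$$\log\|\Gamma(M)\|\le-\ell\,\mathcal E(h)+(1-\delta)|\zeta|^2/2+o(1)N\varrho^2+C.\tag{14}$$

If $\varrho\le1$, then (13) and expansion of the matrix logarithm give

$$\log M=-\ell h+\sum_{a,\tau}y_a(\tau)A_a+\ell\,[h,Z]+O(\ell\varrho^2\log^2N),\qquad\|Z\|\le C\sqrt\ell\,\varrho .$$

In the Hermitian part of $\log M$, only the anti-Hermitian part of $Z$ survives. A unitary conjugation removes that commutator at a cost $O(\ell\varrho^2)$. The Hermitian part is thus unitarily equivalent to

$$-\ell\,(h+\sigma(x))+O(\ell\varrho^2\log^2N+1/N),\qquad x=-\zeta/\sqrt{N\ell}.$$

Now $\log\|\Gamma(e^X)\|\le-\mathcal E(-(X+X^\dagger)/2)$, and $\mathcal E$ is $2N$-Lipschitz in operator norm. So (11) gives (14).

If $\varrho>1$, apply (13) on $\lceil C\ell\varrho^2\log^2N\rceil$ equal subintervals of the path. This gives

$$\log\|M\|\le C(\ell+\sqrt\ell\,\varrho\log N+\ell\varrho^2\log^2N)=o(1)\varrho^2.$$

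Then (14) follows from $\|\Gamma(M)\|\le\max(1,\|M\|)^{2N}$ and $\mathcal E(h)\le0$.

Choose $p>1$ with $p(1-\delta)<1$. The vector $\zeta$ has bounded dimension, and $N\varrho^2\le C|\xi|^2+1$. Hölder's inequality therefore gives $\mathbb E\|\Gamma(M)\|^p\le N^Ce^{-p\ell\mathcal E(h)}$. Multiply over the independent pieces. ∎

Taking the Fermi sea as a trial state, (B) and (7) give $\|e^{-H(t)}\|\ge e^{-\mathcal E(h)-C}$. By Lemma 3, (12) therefore remains true if the expectation is restricted to $|\xi|\le N^{0.005}$. Call the restricted expectation $T'$, and let $T=e^{-H(t)}$.

Fock space has dimension $4^N$ and $\beta\ge N$, so the Schatten $\beta$-norm is at most four times the operator norm. The operators $z^{\pm q/\beta}$ are uniformly bounded. Hence

$$\|z^{q/\beta}(T'-T)\|_\beta\le CN^{-2}\|z^{q/\beta}T\|_\beta .$$

Expanding the $\beta$th power and applying Hölder's inequality for traces, we obtain

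$${\rm Tr}\,z^qe^{-\beta H(t)}=(1+O(N^{-1}))\,z^{-{\rm tr}P_-}\,\mathbb E\big[1_\Omega\det(1+zM_\beta\cdots M_1)\big].\tag{15}$$

Here $\Omega$ is the event that $|\xi|\le N^{0.005}$ in every block.

*Loops and chains.*—On sequences $\psi_1,\dots,\psi_\beta$ of one-particle vectors, define $(U\psi)_j=e^{-h}\psi_{j-1}$ with $\psi_0=-z\psi_\beta$, and let $W={\rm diag}(W_j)$. The determinant in (15) equals $\det[1-U(1+W)]$. Taking a Schur complement with respect to $Q$ factorises it as

$$\det(1-U_Q)\;e^{F}\,\det[1-U_L(1+W_{\rm eff})],\tag{16}$$

where $\mathcal G=-(1-U_Q)^{-1}U_Q$ and

$$F=\sum_{m\ge1}\frac{(-1)^{m-1}}m{\rm tr}\,(\mathcal GW)^m,\qquad W_{\rm eff}=\sum_{m\ge0}(-1)^mLW(\mathcal GW)^mL .$$

Convergence will follow from (17). The propagator is

$$\mathcal G(j,k)=\sum_{m\in\mathbb Z}(-z)^mG(j-k+m\beta),\qquad G(l)=e^{-lh}(Q_-1_{l\le0}-Q_+1_{l>0}).$$

Extend the fields periodically. The loops in $F$ and the chains in $W_{\rm eff}$ then lift to paths on $\mathbb Z$, with lines $G$ that depend on neither $\beta$ nor $z$.

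Consider a translation invariant sum of terms, each attached to finitely many sites of $\mathbb Z$. Its *size* is the sum of the norms of the terms, with one site held fixed and with weight $e^{w_0\,{\rm diam}/2}$. Let $F_d$ and $W_{{\rm eff},d}$ collect the closed loops and the chains of degree $d$ in $y$. As multilinear maps, they satisfy

$${\rm size}\,F_d\le N(\log N)^{Cd}\max(1,w_0^{2-d/2}),\qquad{\rm size}\,W_{{\rm eff},d}\le(\log N)^{Cd}w_0^{1-d/2}.\tag{17}$$

To prove this, split each line into shells $Q_w$. Since $\|Q_wG(l)\|\le e^{-w|l|/2}$ and $w\ge2w_0$, summing a line with weight $e^{w_0|l|/2}$ costs $C/w$. Share this factor equally between its two vertices. By (13), a vertex of degree $d'$ between shells $w,w'$ then costs

$$(ww')^{-1/2}\|Q_wW^{(d')}Q_{w'}\|\le(C\log N)^{d'}\min(w,w')^{-d'/2}.$$

In a loop with lowest shell $w$, the trace contributes the rank $CNw$. One line in that shell need not be summed, which gains another factor $w$. The loop is thus bounded by $N(C\log N)^dw^{2-d/2}$. In a chain, the two ends lie in $Q_{w_0}$ and gain a factor $w_0$ in total. There are at most $(C\log(C/w))^d$ choices of vertex degrees and shells with lowest shell $w$. This proves (17).

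In the norm $\|y\|_1$ the factors $\log N$ are absent, and the same count gives

$${\rm size}_1F_3\le CN\sum_ww^{1/2}\log^3(C/w)\le CN.\tag{18}$$

We shall use fields with $\|y\|\le C\eta$ in every block, where $\eta=N^{-0.495}$. Since $\eta/\sqrt{w_0}=N^{-0.045}$, both series converge geometrically. Loops that wind around the time circle are negligible because $\beta w_0\ge N^{0.1}$. The terms with $d\ge5$ contribute to $F$ at most

$$\prec\ \beta Nw_0^2\,(\eta/\sqrt{w_0})^5\le2N^{-0.025}.\tag{19}$$

The linear term is $F_1=\sum y_a(\tau)\,{\rm tr}\,A_aQ_-$. The quadratic term is $\frac12\sum y_a(\tau)y_b(\tau')$ times a symmetric kernel. For $\tau>\tau'$, this kernel is the trace in (9) at time $\tau-\tau'$, except that $Q_+$ is replaced by $Q_++L$ when both times lie in one block. At equal times it is symmetrised in $a,b$. The extra $L$ contributes $O(N^{0.1}\|A_a\|\|A_b\|)$. Thus

$$F_2=\frac N2\sum_{a,\tau,\tau'}c(|\tau-\tau'|)\,y_a(\tau)y_a(\tau')+F_2',\qquad{\rm size}\,F_2'\prec N^{1/2}.\tag{20}$$

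The size bound uses (9) and its two derivatives, with summation by parts between different blocks and Young's inequality within a block.

*Integration over the fields.*—Let $\Pi$ be convolution on $\Delta\mathbb Z$ with $\Delta\,c(|\tau|)$. Its symbol obeys $0\le\Pi(\omega)\le\Pi(0)=\chi+o(1)$ for real $\omega$. Absorb the $\xi\xi$ part of the first term of (20) into the Gaussian measure. This produces a factor $\prod_a\det(1+u_a\Pi)^{-1/2}$, and the fields become

$$\xi_a=(1+u_a\Pi)^{-1/2}g_a,$$

where $g$ has the original law of $\xi$.

By (10), $\Pi(\omega)$ is analytic for $|{\rm Im}\,\omega|\le w_0$, and differs there from $\Pi({\rm Re}\,\omega)$ by $o(1)$. By (C), ${\rm Re}\,(1+u_a\Pi)$ is bounded away from zero in this strip. Parseval's identity and (10) also bound $\Pi$ and $\Pi'$ in $L^2$ on the edges of the strip. By Cauchy-Schwarz, the convolution kernels of

$$(1+u_a\Pi)^{\pm1/2}-1,\qquad(1+u_a\Pi)^{-1}-1,\qquad\log(1+u_a\Pi)$$

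have $\ell^1$ norm at most $C|u_a|$ with weight $e^{w_0|\tau|}$. Note that $\sum|u_a|\le C$.

This has three consequences. First, the logarithm of the Gaussian determinant is $\beta$ times a constant, up to a negligible error. Second, passing from $\xi$ to $g$ multiplies sizes of degree $d$ by at most $C^d$. Third, for a suitable $C_1$, the event

$$\Omega'=\{|g|\le C_1N^{0.005}\text{ in every block}\}$$

contains $\Omega$, and $\|y\|\le C\eta$ on $\Omega'$. The complement of $\Omega$ still has negligible probability.

Let $\mathbb E'$ denote expectation conditioned on $\Omega'$. The blocks of $g$ remain independent, with a symmetric law that does not depend on $\beta$. Moments of fixed order change negligibly. From here on, sizes are computed with supremum norms on $\Omega'$.

Apart from the constant $\beta t^2\Pi(0)\sum f_a^2/2N$ and the error (19), what remains of $F$ is

$$R=F_1+F_2'+F_3+F_4+\Lambda,\qquad\Lambda=-\frac{t\,\Pi(0)}{\sqrt N}\sum_{a,\tau}\sqrt{-u_a}\,f_a\,\xi_a(\tau).$$

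By (7), (17) and (20), ${\rm size}\,R\prec N^{-0.485}$.

We use the high-temperature cluster expansion [15] in the following form. Suppose $R=\sum_XR_X$, where each complex $R_X$ depends on a set $X$ of at most four out of $\beta$ independent variables, and $\sup_j\sum_{X\ni j}\|R_X\|_\infty\le s$. Then $\log\mathbb E'e^{\zeta R}$ is analytic and bounded by $\beta$ for $|\zeta|\le c/s$, with an absolute $c>0$. Since $\beta s^3\to0$, Cauchy's estimate gives

$$\log\mathbb E'e^R=\mathbb E'R+\tfrac12\mathbb E'(R-\mathbb E'R)^2+o(1),\tag{21}$$

and likewise for $2\,{\rm Re}\,R$.

Next, $\mathbb E'|R-\mathbb E'R|^2=O(1)$. By the Efron-Stein inequality, a sum of size $s$ has variance $O(\beta s^2)$. This disposes of $F_4$ and of every $t$-dependent term except $\Lambda$, all of which have size $\prec N^{-0.98}$. For $F_1$ and $\Lambda$, use (7) and (B). The variance of $F_2'$ is bounded by $C\beta N^{-2}$ times the squared $L^2$ norm of its kernel, so it is $\prec N^{-0.8}$. For $F_3$, use Wick's rule. In each connected pairing, sum one covariance joining the two factors and bound the other two blockwise. By (18), the result is at most $C\beta N^{-3}N^2$. Consequently,

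$$\mathbb E'|e^R|^2\le C\,|\mathbb E'e^R|^2.\tag{22}$$

Both cumulants in (21) are proportional to $\beta$ up to negligible errors. Indeed, terms of diameter less than $\beta/4$ contribute as they do on $\mathbb Z$, and the exponential weight suppresses the others.

It remains to identify the dependence on $t$. Terms of $R$ of degree two or more in $t$ have size $\prec N^{-1.495}$ and can be dropped. In the second cumulant, only $\Lambda$ contributes a dependence on $t$ that does not tend to zero. The total coefficient of $t^2$ in the exponent is therefore

$$\frac\beta{2N}\sum_af_a^2\Big(\chi-\frac{u_a\chi^2}{1+u_a\chi}\Big)+o(1)=\frac{\beta\,\Theta}{2N}+o(1).\tag{23}$$

*Levels near the Fermi energy.*—We turn to the last factor in (16). By (17), $W_{{\rm eff},d}$ has size at most $(\log N)^{Cd}N^{-0.9-0.045d}$ on $\Omega'$. All terms containing $t$ together have size $\prec N^{-1.45}$. Up to negligible errors, means may be computed with independent blocks on $\mathbb Z$. They depend only on the distance $l$ between the ends of the chain.

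At $t=0$ the term of degree one has mean zero. In degree two, the mean is a sum of field covariances multiplied by matrices

$$e^{sh}LA_a\,\varphi(h)\,A_aLe^{-s'h},\qquad s,s'\in[0,1],$$

where $\varphi$ is real and has uniformly bounded supremum and variation. By (8), such a matrix equals $N^{-1}\sum_\alpha\varphi(\varepsilon_\alpha)\,B_{aa}L$, with an error $\prec N^{-0.4}\|A_a\|^2$ in norm. Hence

$$\sum_l\mathbb E'W_{{\rm eff},2}(l)=-\frac1N\sum_au_a\lambda_aB_{aa}L+O_\prec(N^{-1.4}).$$

The numbers $\lambda_a$ are real and bounded, and depend on $a$ only through $u_a$. By (B), the span of the $A_a$ with a given nonzero $u_a$ is invariant under spin rotations. So $\sum u_a\lambda_aB_{aa}$ is a real scalar $\lambda=O(1)$. This is the $\lambda$ of (5).

Define $Y$ by $1+W_{\rm eff}=e^{-\lambda/N}(1+Y)$. Split its mean as $\bar Y=\bar Y_2+\bar Y_r$, where $\bar Y_2$ contains the constant term and the term of degree two at $t=0$. Then

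$$\Big\|\sum_l\bar Y_2(l)\Big\|\prec N^{-1.4},\qquad\sum_l|l|e^{w_0|l|/2}\|\bar Y_2(l)\|\le\frac CN,\qquad{\rm size}\,\bar Y_r\prec N^{-1.035}.\tag{24}$$

The middle bound uses the weighted summability of the covariance and the estimate

$$\|LA_aG(l)A_aL\|\le C\|A_a\|^2\sum_wwe^{-w|l|/2}\le C\|A_a\|^2/|l|,\qquad l\neq0,$$

which follows from (6) and also holds for non-integer time differences.

With $U'=e^{-\lambda/N}U_L$ and $\mathcal G'=-(1-U')^{-1}U'$, the last factor in (16) is $\det(1-U')\det(1+\mathcal G'Y)$.

**Lemma 4.** *There is a number $e_L$, independent of $t,\beta,z$, such that $e^{-\beta e_L}\det(1+\mathcal G'Y)\to1$ in $L^2(\mathbb E')$.*

*Proof.* Conjugation by $(-z)^{j/\beta}$, followed by a Fourier transform in $j$, diagonalises $\mathcal G'$. Its entries are labelled by $p=(\omega,\alpha)$, with $\omega\in\frac{2\pi}\beta(\mathbb Z+\frac12)$, $|\omega|\le\pi$, and $\alpha$ a state in the range of $L$. They obey $|\mathcal G'_p|\le C/(|\omega|+|\varepsilon_\alpha|)$. By (A),

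$$\sum_p|\mathcal G_p'|\prec N^{1.1},\qquad\sum_p|\mathcal G'_p|^2\prec N^2,\qquad\sum_p\omega^2|\mathcal G'_p|^2\le CN^{1.1}.$$

Since $Y$ has size $\prec N^{-0.945}$, changing one block of $g$ changes any entry $Y_{pp'}$ by $\prec N^{-1.945}$. McDiarmid's inequality [16] gives

$$\max_{p,p'}|Y_{pp'}-\bar Y_{pp'}|\le N^{-1.25}$$

outside an event of probability at most $e^{-N^{0.38}}$. Where this bound holds, the contributions of $Y-\bar Y$ to ${\rm tr}\,\mathcal G'Y$ and to $\||\mathcal G'|^{1/2}Y|\mathcal G'|^{1/2}\|_{\rm HS}$ are $\prec N^{-0.15}$.

The mean is diagonal in $\omega$, and (24) gives $\|\bar Y(\omega)\|\prec N^{-1.035}+|\omega|/N$. The square of its contribution to the Hilbert-Schmidt norm is at most $\sum_p|\mathcal G_p'|^2\|\bar Y(\omega)\|^2=o(1)$. Thus

$$\det(1+\mathcal G'Y)=\exp({\rm tr}\,\mathcal G'\bar Y+o(1)).$$

Up to a negligible error, ${\rm tr}\,\mathcal G'\bar Y=\beta\sum_{|l|\le\beta/2}{\rm tr}\,\mathcal G'(-l)\bar Y(l)$. With $h'=h+\lambda/N$ and the Fermi function $n_F=(1+e^{\beta h'}/z)^{-1}$, we have on the range of $L$

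$$\mathcal G'(l)=e^{-lh'}(P_--1_{l>0})+e^{-lh'}(n_F-P_-).$$

The first term is independent of $\beta$ and $z$. It contributes $\beta e_L+o(1)$, since the $t$-dependent part of $\bar Y$ gives only $\prec N^{1.1-1.45}$. By (24) and (A), the second term contributes

$$\prec\ \beta\,(N^{-1.035}+w_0/N)\sum_\alpha e^{-\beta|\varepsilon_\alpha|/2}=o(1).$$

Finally, on all of $\Omega'$ we have $|\det(1+\mathcal G'Y)|\le\exp(\|\mathcal G'\|_1\|Y\|)\le e^{N^{0.16}}$, and also $\beta|e_L|\le N^{0.16}$. The exceptional event therefore contributes negligibly. ∎

By (22) and Cauchy-Schwarz, a factor tending to one in $L^2(\mathbb E')$ changes $\mathbb E'e^R$ by a relative amount $o(1)$. This applies to the product of $1_\Omega$, the exponential of the error (19), and the factor in Lemma 4.

The levels in $Q$ are frozen at these temperatures. Hence, up to a negligible relative error,

$$z^{-{\rm tr}P_-}\det(1-U_Q)\det(1-U')=e^{-\beta\lambda\,{\rm tr}(LP_-)/N}\,{\rm Tr}\,z^qe^{-\beta(\hat h+\lambda q/N)}.$$

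Combining (15), (16), (21) and (23) gives (5) with possibly complex $e,e'$. Both traces in (5) are positive, so taking moduli replaces $e,e'$ by their real parts. This proves (5).

*From traces to eigenvalues.*—To each eigenstate of $H(t)$ with charge $q$ and energy $E$, assign the point

$$\big(q,\ N[E-\mathcal E(h)-e]-e't+\Theta t^2/2\big).$$

To each eigenstate of $\hat h$, assign $(q,\ N[E-\mathcal E(h)]+\lambda q)$. By (5), the Laplace transforms of the two counting measures agree asymptotically for $(\log z,\beta/N)$ in an open set. They are bounded there, because $\sum_\alpha e^{-N|\varepsilon_\alpha|}\le C$.

Along any subsequence, the two measures therefore have a further subsequence with a common vague limit. In the sector $q=t$ their supports are bounded below, and by (A) the $k$th point of the free measure stays bounded. The $k$th points of the two measures thus differ by $o(1)$. This is (4) for $J=0$ and unresolved spin, with $e_N=e$ and $\mu_N=(e'+\lambda)/N$.

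To resolve the spin, replace $(u_a,f_a)$ by $(su_a,sf_a)$, $0\le s\le1$. Condition (B), the bound on $1+u_a\chi$, and the estimates (6)–(8) and (11) persist, so everything above is uniform in $s$. In the sector $q=t$, the differences $N(E_k-E_1)$ thus stay within $o(1)$ of their values at $s=0$.

Pass to a subsequence along which those values converge for all $k$, and group the eigenvalues with a common limit into clusters. Each cluster is finite and stays separated from its neighbours for all $s$. Its spectral projection is continuous in $s$ and commutes with $\mathbf S^2$. The multiplicity of each spin in the cluster is therefore the same at $s=1$ as at $s=0$.

Restoring the constant $[u_0q^2/2-JS(S+1)]/N$ in each sector, and letting $\theta\to0$ in Lemma 1, completes the proof of the Theorem. ∎

*Wigner-Dyson correlations with interactions.*—Now let $h+\mu$ be a GUE or GOE matrix with limiting spectrum $[-2,2]$. Fix $|\mu|<2$, and write $\rho=\sqrt{4-\mu^2}/2\pi$. Define the spin-polarised addition spectrum $(x_q)_{q\in\mathbb Z}$ by

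$$\tilde E(q)=E_1(q,S)-\frac{E_cq^2-JS(S+1)}N\ \ \text{at }S=\frac{|q|}2,\qquad x_q=N\rho\,[\tilde E(q)-\tilde E(q-1)-\mu_N].$$

**Corollary.** *Assume (B) and one of the following:*

*(a) $u_a\ge0$ for all $a\ge1$;*

*(b) $\mu=0$, the attractive $A_a$ are spin independent, and $u_a\ge-3\pi/8+\delta$ for all $a\ge1$ and a fixed $\delta>0$.*

*Then (3) and (4) hold with $\chi=(4-\mu^2)^{3/2}/3\pi$. The sequence $(x_q)$ converges in finite-dimensional distributions to the unit density sine process of the same symmetry class, labelled so that $x_0<0<x_1$. For the GUE, the spacing $x_1-x_0$ across the Fermi energy has limiting density $s\,\mathcal P''(s)$, where*

$$\mathcal P(s)=\exp\int_0^{\pi s}\frac{\sigma_{\rm V}(x)}x\,dx,\qquad(x\sigma_{\rm V}'')^2+4(x\sigma_{\rm V}'-\sigma_{\rm V})(x\sigma_{\rm V}'-\sigma_{\rm V}+\sigma_{\rm V}'^2)=0,$$

*and $\sigma_{\rm V}(x)=-x/\pi-x^2/\pi^2+O(x^3)$.*

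*Proof.* The eigenvectors are Haar distributed and independent of the levels, so we may condition on the latter. The bound $\mathbb P(N_I\ge k)\le(CN|I|)^k/k!$ [17], summed over dyadic intervals, gives the counting condition in (A) with probability arbitrarily close to one. The rest of (A) follows from convergence of the norm and of the local statistics [18]. The semicircle law gives

$$\chi\to\frac1\pi\int_\mu^2x\sqrt{4-x^2}\,dx=\frac{(4-\mu^2)^{3/2}}{3\pi}.$$

In case (b) we must check the condition on $\Phi$. Write $\langle\cdot\rangle$ for the normalised trace, and $v=\langle\sigma^2\rangle=\sum|u_a|x_a^2$. By asymptotic freeness [12], it is enough to show that

$$\langle|h+\sigma|\rangle-\langle|h|\rangle\le4v/3\pi\tag{25}$$

when $h$ is semicircular and free from $\sigma$. For $y>0$, integration of Pastur's equation [19] expresses $\langle\log|h+\sigma-iy|\rangle$ as the value of

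$$\Psi(m_1,m_2)=\tfrac12\big\langle\log[(\sigma-m_1)^2+(y+m_2)^2]\big\rangle+\tfrac12(m_1^2-m_2^2)$$

at its unique critical point with $m_2>0$.

The function $(y+m_2)^{-1}\partial_{m_2}\Psi$ is strictly decreasing in $m_2$. So $\Psi(m_1,\cdot)$ has a unique nondegenerate maximum, whose value tends to infinity with $|m_1|$. The critical value is therefore $\min_{m_1}\max_{m_2}\Psi$. Taking $m_1=0$ and using Jensen's inequality bounds it by

$$\psi_y(v)=\max_{m>0}\big[\tfrac12\log(v+(y+m)^2)-\tfrac12m^2\big],$$

with equality at $v=0$. The maximiser $m$ decreases with $v$, so $\psi_y'(v)=m/2(y+m)\le m_0^2/2$, where $m_0(y+m_0)=1$. Now (25) follows from

$$|x|=\frac2\pi\int_0^\infty\log\frac{|x-iy|}y\,dy,\qquad\int_0^\infty m_0^2\,dy=\frac43.$$

The Theorem thus applies. For $H_U$, the lowest state with $S=|q|/2$ is obtained by adding or removing $|q|$ electrons of one spin direction. So $x_q$ differs by $o(1)$ from the corresponding rescaled level of $h$. The remaining statements are the bulk limit of the Gaussian ensembles [18] and the Painlevé V formula for the gap probability $\mathcal P$ [20]. The factor $s$ appears because a gap containing a prescribed point is sampled in proportion to its length. ∎

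(i) No replica limit enters the proof. For the models (2), the Theorem reduces the low-lying interacting spectrum to the one-body problem to which the Painlevé method of Ref. [2] applies.

(ii) The mean-field scaling in (B) is essential to the argument. An on-site Hubbard interaction of fixed strength, an unsmoothed Coulomb singularity and the pairing channel are not covered. The exchange constant $J$ enters (2) as a bare coupling.

(iii) The indices $k,q,S$ are fixed as $N\to\infty$. For $J>0$, the Theorem does not exclude an overall ground state whose spin grows with $N$, as is expected beyond the Stoner instability.

(iv) The value $-3\pi/8$ in case (b) is exactly the Pomeranchuk threshold $1+u_a\chi=0$, where (3) diverges if $f_a\ne0$. The critical and symmetry-broken regimes predicted in Ref. [8] are not treated here.
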